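# Minimal Receptive Fields for Exact B-Spline Refinement via ReLU Nets

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine how many coarse B-splines a ReLU network must read to compute a fine one exactly. For tensor product B-splines of order $m\ge2$ in $d$ variables, with integer shifts at the next coarser dyadic level as inputs, the minimum over bias-free networks of all depths and widths is exactly $m^d$. Biases save at most a factor of three. A single rectifier needs at most $2^d-1$ further inputs, which yields a trade-off between depth and filter size that is sharp up to a constant factor when the depth divides $d$. In contrast, $d+1$ inputs suffice for a general continuous map. If inputs from all coarser levels are allowed, the minimum drops to $\Theta(d)$ for $m=2$, but remains exponential in $d$ for every $m\ge3$.**

***Index Terms*—Convolutional networks, lower bounds, refinement, splines.**

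## I. Introduction

Multiresolution methods build coarse basis functions as linear combinations of fine ones. Heinecke, Ho and Hwang [1] observed that the rectifier $\rho(x)=\max\{0,x\}$ allows one to go in the opposite direction, and based a sparse coarse-to-fine convolutional network on this fact. One rectifier recovers the characteristic function of an interval from two coarser ones, and that of a $d$-dimensional cube from $2^d$ coarser ones. It also recovers the univariate B-spline of order $m$ from $m+1$ coarser ones [1, Prop. 6].

Higher order approximation in several variables calls for the same step with tensor product B-splines. How sparse can this step be? One might expect a deep network to manage with few inputs. All coarse B-splines are functions of the same $d$ variables, and we will see that $d+1$ of them already determine the fine one. We show that depth and width nevertheless cannot remove an exponential cost.

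- For $m\ge2$, a bias-free ReLU network that computes the fine B-spline exactly from integer shifts at the next coarser level must read $m^d$ of them, and $m^d$ suffice. With biases, $\lfloor m/2\rfloor m^{d-1}$ are still necessary (Theorem 7).
- For a single bias-free rectifier, the minimum is $2\lceil m/2\rceil$ if $d=1$, it is $d+1$ if $m=1$, and it lies between $m^d$ and $m^d+2^d-1$ if $m\ge2$ (Theorems 5 and 8). Thus the count in [1, Prop. 6] is optimal precisely for odd $m$, while the count for the cube improves exponentially. For $m\ge 2$ and $L$ dividing $d$, the smallest filters of an $L$-layer convolutional refinement step have $\Theta(m^{d/L})$ taps (Corollary 9).
- Skip connections from coarser levels reduce the number of inputs for $m=2$ from $\Theta(2^d)$ to $\Theta(d)$. For $m\ge3$, more than $(3/2)^d-1$ inputs are needed even with biases, real shifts and arbitrary dilations by factors of at least two (Theorem 11).

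The closest earlier work is [1], which gives constructions only. We know of no previous lower bounds for its refinement step. The networks for refinable functions and refinement iterates in [2], [3] receive the point $\mathbf x$ itself as input, so our question does not arise for them. Reverse subdivision [4] seeks sparse linear maps from fine coefficients to coarse ones. Depth hierarchies for networks of bounded indegree are proved in [5] for piecewise linear functions of unconstrained inputs. Our inputs lie on a $d$-dimensional surface, and the difficulty is to show that many of them are needed at all.

Our main argument turns each linear piece of a network into a cubature formula whose nodes are the shifts that the network reads. Testing such a formula with a polynomial that vanishes at its nodes is classical [6]. The construction with skip connections is Richardson extrapolation, used as in Ben-Or's formula for elementary symmetric polynomials (see [7]).

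## II. Refining ReLU Networks and Their Receptive Fields

Let $\Pi_k$ denote the univariate polynomials of degree less than $k$, and put $\binom ns=0$ unless $0\le s\le n$. The B-spline of order $1$ is $\phi=\chi_{[0,1)}$. Unless stated otherwise, $m\ge2$ and

$$\phi(x)=\frac1{(m-1)!}\sum_{k=0}^m(-1)^k\binom mk(x-k)_+^{m-1}.\tag{1}$$

We use the following standard facts [8]. The function $\phi\in C^{m-2}(\mathbb R)$ is nonnegative, positive exactly on $(0,m)$, and symmetric about $m/2$. Its integer shifts sum to one. On each interval $(j,j+1)$, $j\in\mathbb Z$, the shifts $\phi(\cdot-k)$ with $j-m<k\le j$ form a basis of $\Pi_m$. Finally, the coarse B-splines satisfy

$$\psi_t:=2^{m-1}\phi\Big(\frac{\cdot-t}2\Big)=\sum_{k\in\mathbb Z}\binom m{k-t}\phi(\cdot-k),\qquad t\in\mathbb Z.\tag{2}$$

For $\mathbf x\in\mathbb R^d$ and $\mathbf t\in\mathbb Z^d$ let

$$\Phi(\mathbf x):=\prod_{i=1}^d\phi(x_i),\qquad \Psi_{\mathbf t}(\mathbf x):=\prod_{i=1}^d\psi_{t_i}(x_i).$$

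A *ReLU network* is any finite feedforward composition of affine maps and rectifiers. It is *bias-free* if all its affine maps are linear, as in the refinement layers of [1]. Such a network satisfies $N(c\mathbf y)=cN(\mathbf y)$ for $c\ge0$. Bias-free networks can form minima, since $\min\{a,b\}=a-\rho(a-b)$.

*Definition 1:* A network $N$ *refines* $\Phi$ with *receptive field* $S\subset\mathbb Z^d$ if

$$\Phi(\mathbf x)=N\big((\Psi_{\mathbf t}(\mathbf x))_{\mathbf t\in S}\big)\quad\text{for all }\mathbf x\in\mathbb R^d.\tag{3}$$

We write $\tau(m,d)$ for the least $|S|$ such that $\Phi=\rho\circ\sum_{\mathbf t\in S}w_{\mathbf t}\Psi_{\mathbf t}$ for some real weights $w_{\mathbf t}$.

### A. Univariate Refinement

The natural filter for a relation like [1, Prop. 6] is a truncation of the series $(1+z)^{-m}$. Let $v_t:=(-1)^t\binom{m+t-1}t$ for $0\le t<m$, and let $V(z):=\sum_{t=0}^{m-1}v_tz^t$. Since $(t+1)v_{t+1}=-(m+t)v_t$ for $t<m-1$,

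$$\frac{d}{dz}\big[(1+z)^mV(z)\big]=(2m-1)v_{m-1}z^{m-1}(1+z)^{m-1}.$$

Hence $(1+z)^mV(z)=1+(-1)^{m-1}\sum_{k=m}^{2m-1}r_kz^k$ with all $r_k>0$. By (2),

$$g:=\sum_{t=0}^{m-1}v_t\psi_t=\phi+(-1)^{m-1}h,\qquad h:=\sum_{k=m}^{2m-1}r_k\phi(\cdot-k).\tag{4}$$

In particular, $g=\phi$ on $(-\infty,m]$.

We also need a monotonicity property. The function $\log\phi$ is concave on $(0,m)$ [9]. It is strictly concave, because by (1) every polynomial piece of $\phi$ there has degree exactly $m-1\ge1$ and so is not an exponential. Therefore

$$\psi_{t+1}/\psi_t\ \text{ is zero on }(t,t+1]\text{ and increases strictly to }\infty\text{ on }[t+1,t+2m).\tag{5}$$

*Lemma 2:* Some bias-free network refines $\phi$ with receptive field $\{0,\ldots,m-1\}$. For even $m$, one rectifier suffices.

*Proof:* For even $m$, (4) gives $\phi=\rho\circ g$. For odd $m\ge3$ let $\gamma:=\psi_0-\kappa\psi_1$, where $\kappa:=\psi_0(m)/\psi_1(m)$. By (5), $\gamma>0$ on $(0,m)$ and $\gamma\le0$ elsewhere. Moreover, $\gamma=\phi$ on $(0,1]$. Symmetry and strict log-concavity give $\gamma'(m)=-\kappa\psi_1'(m)<0$. Thus $\phi/\gamma$ is bounded on $(0,m)$ by some $A>0$, and $\phi=\rho\circ\min\{g,A\gamma\}$. ∎

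The lower bounds rest on the fact that consecutive shifts of a binomial sequence are polynomial multiples of one common sequence.

*Lemma 3:* Let $n\ge0$, $k\ge1$ and $J$ be integers. The sequences $t\mapsto\binom n{j-t}$ with $J-k<j\le J$ form a basis of the space of sequences

$$t\mapsto\binom{n+k-1}{J-t}p(t),\qquad p\in\Pi_k .$$

*Proof:* For $0\le i<k$ and every integer $s$,

$$\binom n{s-i}=\binom{n+k-1}s\frac{n!}{(n+k-1)!}\prod_{a=0}^{i-1}(s-a)\prod_{b=i+1}^{k-1}(n+b-s).$$

Indeed, for $i\le s\le n+i$ the factorials cancel, and otherwise both sides vanish. Taking $s=J-t$ shows that the $k$ sequences lie in the stated space, which has dimension at most $k$. They are linearly independent, being distinct shifts of a nonzero finitely supported sequence. ∎

Fix $j\in\{0,\ldots,m-1\}$. By (2), the coordinates of $\psi_t$ in the B-spline basis on $(j,j+1)$ are $\binom m{k-t}$, $j-m<k\le j$. By Lemma 3, every $p\in\Pi_m$ therefore determines a linear functional $\Lambda_{j,p}$, acting on polynomial pieces over $(j,j+1)$ and depending linearly on $p$, such that

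$$\Lambda_{j,p}(\psi_t)=\binom{2m-1}{j-t}p(t)\quad\text{for all }t\in\mathbb Z.\tag{6}$$

The point of (6) is that the single condition $p(t)=0$ annihilates $\psi_t$ on all $m$ intervals at once. From (4) and $\sum_t\psi_t=2^m$ we obtain

$$\begin{aligned}\ell_j(p)&:=\Lambda_{j,p}(\phi)=\sum_{t=0}^jv_t\binom{2m-1}{j-t}p(t),\\ \mu_j(p)&:=\Lambda_{j,p}(1)=2^{-m}\sum_{t\in\mathbb Z}\binom{2m-1}{j-t}p(t).\end{aligned}\tag{7}$$

*Lemma 4:* Both $(\ell_j)_{j=0}^{m-1}$ and $(\mu_j)_{j=0}^{m-1}$ are bases of the dual of $\Pi_m$. Moreover, if $p\in\Pi_m$ and $\ell_j(p)=\mu_j(p)=0$ for $0\le j<\lceil m/2\rceil$, then $p=0$.

*Proof:* Let $1\le k\le m$. The first system in (7) is triangular with diagonal entries $v_j\ne0$. Hence $\ell_0(p)=\cdots=\ell_{k-1}(p)=0$ implies $p(0)=\cdots=p(k-1)=0$. By Lemma 3, $\mu_0(p)=\cdots=\mu_{k-1}(p)=0$ implies

$$\sum_{t=1-2m}^{k-1}\binom{2m+k-2}{k-1-t}p(t)q(t)=0\quad\text{for all }q\in\Pi_k.\tag{8}$$

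For $k=m$, either conclusion forces $p=0$, the second by taking $q=p$. This proves the first assertion.

Now let $k=\lceil m/2\rceil$ and assume both sets of conditions. Then $p(t)=t(t-1)\cdots(t-k+1)q(t)$ with $q\in\Pi_{m-k}\subseteq\Pi_k$. Insert this $q$ in (8). The terms with $t\ge0$ vanish, and each remaining term is $(-1)^kq(t)^2$ times a positive number. So $q$ has $2m-1$ zeros, and $p=0$. ∎

*Theorem 5:* For $m\ge2$, $\tau(m,1)=2\lceil m/2\rceil$.

*Proof:* By (2), $h\le A\psi_m$ for $A:=\max_kr_k$. Thus $\phi=\rho\circ(g-A\psi_m)$, which together with Lemma 2 gives the upper bound.

Only shifts in $T:=\{1-2m,\ldots,m-1\}$ contribute on $(0,m)$. Call a sequence $w$ supported in $T$ *admissible* if $\sum_tw_t\psi_t=\phi$ on $(0,m)$. If $w$ and $w'$ are admissible, comparing B-spline coefficients gives $\sum_t(w_t-w'_t)\binom m{k-t}=0$ for $|k|<m$. By Lemma 3,

$$\sum_{t\in T}(w_t-w_t')\binom{3m-2}{m-1-t}p(t)=0\quad\text{for all }p\in\Pi_{2m-1}.$$

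The binomial factor is positive on $T$. By Lagrange interpolation, two distinct admissible sequences therefore differ in at least $2m$ places.

The sequence $v$ is admissible and has support $\{0,\ldots,m-1\}$. The reflection $x\mapsto m-x$ fixes $\phi$ and sends $\psi_t$ to $\psi_{-m-t}$. It gives a second admissible sequence $\tilde v$, with support $\{1-2m,\ldots,-m\}$. Comparison with $v$ shows that every admissible sequence has at least $m$ nonzero entries, so $\tau(m,1)\ge m$.

Any other admissible sequence with exactly $m$ nonzero entries would have to avoid the supports of both $v$ and $\tilde v$. This is impossible, since only $m-1$ points of $T$ remain. So a representation with $m$ shifts must use $g$ or its reflection. For odd $m$, however, $\rho\circ g=\phi+h\ne\phi$, and the reflection fails likewise. ∎

### B. Multivariate Refinement

The next lemma is the only property of ReLU networks that our lower bounds for exact refinement use. Those bounds therefore also cover leaky rectifiers, soft-thresholding and max-pooling, where thresholds count as biases.

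*Lemma 6:* Let $P,P_1,\ldots,P_n$ be polynomials and $N$ a ReLU network with $P=N(P_1,\ldots,P_n)$ on a nonempty open subset of $\mathbb R^d$. Then $P=b+\sum_iw_iP_i$ for some real $b,w_1,\ldots,w_n$. If $N$ is bias-free, one can take $b=0$.

*Proof:* Each activation pattern of $N$ defines an affine map $A_\nu$, which is linear if $N$ is bias-free. The finite product $\prod_\nu\big(P-A_\nu(P_1,\ldots,P_n)\big)$ vanishes on an open set. Hence one factor is the zero polynomial. ∎

A network may use different weights on different polynomial pieces of $\Phi$. The main result shows that this freedom saves little.

*Theorem 7:* Let $m\ge2$ and $d\ge1$.

(i) The smallest receptive field of a bias-free ReLU network that refines $\Phi$ has exactly $m^d$ elements.

(ii) The receptive field of any ReLU network that refines $\Phi$ has at least $\lfloor m/2\rfloor m^{d-1}\ge m^d/3$ elements.

*Proof:* Let $N_1$ be the network of Lemma 2. For every function $G\ge0$ of the variables other than $x_i$, homogeneity gives

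$$N_1\big((\psi_t(x_i)G)_{t=0}^{m-1}\big)=\phi(x_i)G.$$

Applying this to one coordinate after another refines $\Phi$ with receptive field $\{0,\ldots,m-1\}^d$.

Conversely, let $N$ refine $\Phi$ with receptive field $S$. For $\mathbf j\in\{0,\ldots,m-1\}^d$, Lemma 6 gives

$$\Phi=b_{\mathbf j}+\sum_{\mathbf t\in S}w_{\mathbf j,\mathbf t}\Psi_{\mathbf t}\quad\text{on the cell }\mathbf j+(0,1)^d.\tag{9}$$

Let $Q:=\Pi_m^{\otimes d}$, a space of dimension $m^d$. For $p=p_1\otimes\cdots\otimes p_d$ define $\Lambda_{\mathbf j,p}:=\bigotimes_i\Lambda_{j_i,p_i}$, and extend linearly to $p\in Q$. Put $\ell_{\mathbf j}:=\bigotimes_i\ell_{j_i}$ and $\mu_{\mathbf j}:=\bigotimes_i\mu_{j_i}$. Applying $\Lambda_{\mathbf j,p}$ to (9) and using (6) yields the cubature formula

$$\ell_{\mathbf j}(p)=b_{\mathbf j}\mu_{\mathbf j}(p)+\sum_{\mathbf t\in S}w_{\mathbf j,\mathbf t}\,p(\mathbf t)\prod_{i=1}^d\binom{2m-1}{j_i-t_i},\qquad p\in Q.\tag{10}$$

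Suppose that $N$ is bias-free, so that all $b_{\mathbf j}=0$. If $p\in Q$ vanishes on $S$, then $\ell_{\mathbf j}(p)=0$ for every $\mathbf j$. By Lemma 4 the $\ell_{\mathbf j}$ form a basis of the dual of $Q$, so $p=0$. The restriction map $Q\to\mathbb R^S$ is thus injective, and $|S|\ge m^d$. This proves (i).

For (ii), let $k=\lceil m/2\rceil$. Suppose that $p\in Q$ vanishes on $S$ and that $\mu_{\mathbf j}(p)=0$ whenever $j_1<k$. These are $|S|+km^{d-1}$ linear conditions. By (10), also $\ell_{\mathbf j}(p)=0$ whenever $j_1<k$.

The indices $j_2,\ldots,j_d$ are unrestricted, and both families in Lemma 4 are bases. Hence, for every fixed $\mathbf t'\in\mathbb R^{d-1}$, the univariate polynomial $p(\cdot,\mathbf t')$ is annihilated by $\ell_j$ and $\mu_j$ for all $j<k$. The last assertion of Lemma 4 gives $p=0$. Therefore $|S|+km^{d-1}\ge m^d$. ∎

A single rectifier comes close to the optimum over all networks. Characteristic functions, which Theorem 7 excludes, behave quite differently.

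*Theorem 8:* For every $d\ge1$, we have $\tau(1,d)=d+1$ and

$$m^d\le\tau(m,d)\le m^d+2^d-1\qquad(m\ge2).$$

*Proof:* Let $m\ge2$. The lower bound follows from Theorem 7. For the upper bound consider

$$F(\mathbf x):=\prod_{i=1}^dg(x_i)-B\sum_{\mathbf t\in\{0,m\}^d\setminus\{\mathbf 0\}}\Psi_{\mathbf t}(\mathbf x),\tag{11}$$

which involves $m^d+2^d-1$ shifts. Expand the product by (4). Since $0\le\phi\le\psi_0$ and $0\le h\le A\psi_m$ with $A=\max_kr_k$, the choice $B=\max\{1,A\}^d$ gives $F\le\Phi$ everywhere. Equality holds on $(-\infty,m]^d$, which contains the support of $\Phi$. Hence $\rho\circ F=\Phi$.

For $m=1$ we have $\psi_t=\chi_{[t,t+2)}$. With $\mathbf e_i$ denoting the unit vectors,

$$\Phi=\rho\circ\Big(\Psi_{\mathbf 0}-\sum_{i=1}^d\Psi_{\mathbf e_i}\Big).$$

Conversely, let $\Phi=\rho\circ F$ with $F=\sum_{\mathbf t\in S}w_{\mathbf t}\Psi_{\mathbf t}$. Since $F(\mathbf 0)=1$, the set $S$ meets $\{-1,0\}^d$. Also $F(\mathbf e_i)+F(-\mathbf e_i)-F(\mathbf 0)<0$ for every $i$. The number $\psi_t(1)+\psi_t(-1)-\psi_t(0)$ vanishes unless $t\in\{-2,1\}$. So for every $i$, some $\mathbf t\in S$ has $t_i\in\{-2,1\}$ and all other coordinates in $\{-1,0\}$. These $d+1$ elements of $S$ are distinct. ∎

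Now consider a convolutional network with $L$ layers and any number of channels,

$$\mathbf y^{l}_{\mathbf s}=\rho\Big(\mathbf b_l+\sum_{\mathbf t\in T_l}\mathbf W_{l,\mathbf t}\,\mathbf y^{l-1}_{\mathbf s+\mathbf t}\Big),\qquad\mathbf s\in\mathbb Z^d,\quad T_l\subset\mathbb Z^d.$$

It performs a *refinement step* if, for all $\mathbf x$, the input $y^0_{\mathbf s}=\Psi_{\mathbf s}(\mathbf x)$ produces $y^L_{\mathbf s}=\Phi(\mathbf x-\mathbf s)$. Its *filter size* is $n:=\max_l|T_l|$.

*Corollary 9:* Let $m\ge2$. Every $L$-layer refinement step has filter size $n\ge(m^d/3)^{1/L}$, and $n\ge m^{d/L}$ if it is bias-free. For $1\le L\le d$ there is a bias-free, single-channel refinement step with

$$n\le m^{\lceil d/L\rceil}+2^{\lceil d/L\rceil}-1.$$

*Proof:* The output $y^L_{\mathbf 0}$ has receptive field $T_1+\cdots+T_L$, of size at most $n^L$. Theorem 7 gives the lower bounds. For the construction, split the coordinates into $L$ groups of size at most $\lceil d/L\rceil$. In layer $l$, apply the filter (11) to group $l$. The factors belonging to other groups are nonnegative and pass through the rectifier. ∎

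In particular, two-tap filters as in [1] require at least $d\log_2m-\log_23$ layers for one refinement step.

The obstruction in Theorem 7 is not a lack of information in the inputs. Few inputs allow any accuracy, but only with networks of unbounded size.

*Proposition 10:* Let $m\ge2$.

(i) There is a set $S$ of $d+1$ shifts for which (3) holds with a continuous map in place of $N$. With this $S$, ReLU networks approximate $\Phi$ uniformly to any accuracy.

(ii) If $|S|<\lfloor m/2\rfloor m^{d-1}$, every network with $U$ rectifiers has uniform error at least $c\,2^{-Ud(m-1)}$ in (3), where $c=c(m,d)>0$. For bias-free networks this holds whenever $|S|<m^d$.

*Proof:* (i) By (5), and since $m<2m-1$, there is a bounded continuous function $H$ on $[0,\infty)$ with $\phi/\psi_{-1}=H(\psi_0/\psi_{-1})$ on $(-1,2m-1)$. Let $\mathbf 1=(1,\ldots,1)$, $y_0=\Psi_{-\mathbf 1}(\mathbf x)$ and $y_i=\Psi_{\mathbf e_i-\mathbf 1}(\mathbf x)$. Then

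$$\Phi(\mathbf x)=y_0\prod_{i=1}^dH(y_i/y_0),$$

where the right side is read as zero if $y_0=0$. As $H$ is bounded, this is a continuous function on $[0,\infty)^{d+1}$. The inputs range over a compact set, on which ReLU networks are dense in the continuous functions [10].

(ii) The lower bounds in Theorem 7 used only (9). So on some cell, $\Phi$ has uniform distance at least $\delta>0$ from the affine combinations of the inputs, or from their linear combinations in the bias-free case. Only finitely many $\Psi_{\mathbf t}$ are nonzero on $[0,m]^d$, so $\delta$ can be chosen to depend only on $m$ and $d$.

One activation pattern occurs on a subset $E$ of this cell with measure $|E|\ge2^{-U}$. Let $P$ be the difference between $\Phi$ and the corresponding combination of inputs. On the cell, $P$ is a polynomial of total degree at most $D=d(m-1)$. The Remez inequality of [11] bounds the supremum of such a polynomial on a unit cube by $(4d/|E|)^{D}\sup_E|P|$. Thus the error on $E$ is at least $\delta(4d\,2^U)^{-D}$. ∎

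### C. Refinement With Skip Connections

A coarse-to-fine network computes B-splines at many levels, and skip connections make all of them available to a later layer. To cover every such arrangement, call

$$\mathbf x\mapsto\prod_{i=1}^d\phi\Big(\frac{x_i-t_i}{a_i}\Big),\qquad t_i\in\mathbb R,\quad a_i\ge2,$$

a *coarse input*. Let $\sigma(m,d)$ be the least number of coarse inputs from which some ReLU network, with biases allowed, computes $\Phi$ exactly on $\mathbb R^d$.

*Theorem 11:* For every $d\ge1$,

$$\frac d2-\sqrt{\frac{d\ln d}2}\le\sigma(2,d)\le2d+2,\qquad\text{while}\qquad\sigma(m,d)\ge\frac{3^d-1}{2^d}\quad(m\ge3).$$

The upper bound is achieved without biases, using integer shifts and the isotropic dilations $2,4,\ldots,2^{d+1}$.

*Proof:* *Construction for $m=2$.* Here $\phi(x)=\rho(1-|x-1|)$. Put $q_{\mathbf x}(s):=\prod_i(1-s|x_i-1|)$, a polynomial of degree at most $d$ in $s$. For $\mathbf x\in[0,2]^d$ and $k\ge0$,

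$$\Phi\big(\mathbf 1+2^{-k}(\mathbf x-\mathbf 1)\big)=q_{\mathbf x}(2^{-k}).$$

Lagrange interpolation gives constants $c_k$, independent of $\mathbf x$, with $q_{\mathbf x}(1)=\sum_{k=1}^{d+1}c_kq_{\mathbf x}(2^{-k})$. Hence a linear combination $G$ of $d+1$ coarse inputs equals $\Phi$ on $[0,2]^d$.

To remove the values outside this cube, let

$$\Gamma_i(\mathbf x):=\Psi_{\mathbf 0}(\mathbf x)-2\Psi_{\mathbf e_i}(\mathbf x)=g(x_i)\prod_{j\ne i}\psi_0(x_j).$$

By (4) and $\psi_0\ge\phi$, we have $\Gamma_i\ge\Phi$ on $[0,2]^d$, and $\Gamma_i\le0$ if $x_i\notin[0,2]$. Therefore $\Phi=\rho\circ\min\{G,\Gamma_1,\ldots,\Gamma_d\}$, which uses $2d+2$ inputs.

*Lower bound for $m=2$.* We use the substitution method from the theory of tensor rank [12] in the following form. If a nonzero tensor $u_1\otimes\cdots\otimes u_d$ is a linear combination of $k$ nonzero product tensors, then one of them has its $i$-th factor proportional to $u_i$ for all but at most $k-1$ indices $i$.

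To see this, note that there is nothing to prove if all factors of the first tensor are proportional to the corresponding $u_i$, as they must be when $k=1$. Otherwise choose an index $i$ where this fails. Apply in that index a functional that annihilates the factor of the first tensor but not $u_i$. This removes one index and at least one tensor, and the claim follows by induction.

Suppose now that $n<d/2$ inputs suffice. For a vertex $\mathbf z\in\{0,2\}^d$, take a small open box in $[0,2]^d$ with corner $\mathbf z$. On it, $\Phi=\prod_i|x_i-z_i|$, and every input is a product of univariate affine functions. Say that such a product *matches* $z_i$ if its $i$-th factor is a nonzero multiple of $|x_i-z_i|$ there. By Lemma 6 and the claim, either some input or the constant function matches all but at most $n$ coordinates of $\mathbf z$. It must be an input, since the constant matches none.

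If an input matches $z_i$, then $z_i$ is an endpoint of the support of its $i$-th factor. That support has length at least four, so the input cannot match both $z_i=0$ and $z_i=2$. Consequently, $n$ Hamming balls of radius $n$ cover $\{0,2\}^d$. Hoeffding's bound for binomial tails gives

$$1\le n\,2^{-d}\sum_{i=0}^n\binom di\le d\exp\big(-2(d/2-n)^2/d\big),$$

which is the stated inequality.

*Lower bound for $m\ge3$.* Suppose that $n$ inputs suffice. The knots of each univariate factor are at least two apart, so at most one of them lies in $[1,2]$. The same holds, for all the finitely many factors, on a slightly larger open interval $W$. On $W^d$, each input thus has at most $2^d$ polynomial pieces. These pieces and the constant function span a space of dimension at most $2^dn+1$.

The cube $W^d$ meets each cell $\mathbf j+(0,1)^d$ with $\mathbf j\in\{0,1,2\}^d$. In each intersection choose an open box on which all inputs are polynomials. By Lemma 6, the corresponding $3^d$ pieces of $\Phi$ lie in the above space. By (1), the first three pieces of $\phi$ are related by an invertible triangular matrix to $x^{m-1}$, $(x-1)^{m-1}$ and $(x-2)^{m-1}$, which are linearly independent for $m\ge3$. Their $3^d$ tensor products are then independent as well, and $3^d\le2^dn+1$. ∎

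*Remarks:* (i) Biases can help. For $m=2$ and $d=1$ we have $\phi=\rho\circ(\psi_{-1}-1)$, which attains the bound of Theorem 7(ii). We have not determined the exact minimum with biases in general.

(ii) For $m\ge3$, Theorems 7 and 11 place the exponential growth rate of $\sigma(m,d)$ between $3/2$ and $m$. Its value remains open.
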